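# Dyson's Brownian motion with correlated noise: the delta function at the Heisenberg time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlig and Wilkinson modelled non-universal spectral correlations by a Dyson Brownian motion whose noise is correlated in the level index, and treated its long wavelength modes as linear. We ask what the full nonlinear equation does. For every $\beta>0$ and noise of bounded variance, we show that the stationary levels differ from those of the linear theory by an amount that is bounded in probability, uniformly in the number of levels. For $\beta\ge2$ we prove that removing the noise below a small fraction $t_0$ of the Heisenberg time produces a delta function in the form factor at the Heisenberg time. Its mass is asymptotic to $\Gamma(1+2/\beta)^2(e^\gamma t_0)^{4/\beta}$. The orthogonal case of this formula remains open.

---

The level fluctuations of a chaotic quantum system are expected to saturate on a scale set by its shortest periodic orbit [1]. Andreev and Altshuler [2] found that such long range information reappears in the form factor near the Heisenberg time. Mehlig and Wilkinson (MW) [3] explained this through the distributions of the $n$th neighbour spacings. They also argued that saturation should produce a delta function at the Heisenberg time. This paper asks whether their model really has one, and what its mass is.

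The model, which develops ideas of Dyson [4] and Wilkinson [5], is a Langevin equation in a fictitious time $\tau$:

$$dx_n=\sum_{m\ne n}\frac{d\tau}{x_n-x_m}+\sqrt{2/\beta}\;dW_n,\qquad x_{n+N}=x_n+N. \tag{1}$$

The levels are ordered, and the sum over $m\in\mathbb Z$ is taken symmetrically. We write $u_n=x_n-n$ and $s_n=x_{n+1}-x_n$, and normalise by $\sum_{n=0}^{N-1}u_n=0$. The Fourier modes in $n$ are labelled by $t=k/N\in(-\frac12,\frac12]$, which represents physical time in units of the Heisenberg time. We put $\langle f\rangle=N^{-1}\sum_{t\ne0}f(t)$.

Let $B$ consist of $N$ independent standard Brownian motions with their mean subtracted. For a real even function $S$, let $SB$ be obtained by multiplying mode $t$ by $S(t)$. The noise is $W=\sqrt I\,B$, where the spectrum $I(t)\ge0$ encodes the classical dynamics. For $I=1$ the stationary state is the circular $\beta$ ensemble (C$\beta$E), up to a rotation. A chaotic system with shortest period $t_0$ corresponds to $I=I_{t_0}:=\mathbf 1_{|t|\ge t_0}$.

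Linearising (1) gives $d\phi=-\Lambda\phi\,d\tau+\sqrt{2/\beta}\,dW$, where $\Lambda$ multiplies mode $t$ by $\lambda(t)=2\pi^2|t|(1-|t|)$. We call its stationary solution $\phi$ the linear response to $W$. It is Gaussian. The two quantities to be compared, both in the stationary state, are

$$V(I)=\mathsf E\phi_0^2=\beta^{-1}\langle I/\lambda\rangle,\qquad b(I)=\mathsf E\,e^{2\pi iu_0}. \tag{2}$$

The linear theory gives $b=\exp(-2\pi^2V)$, but there are two reasons to doubt it. The short wavelength modes are strongly coupled, and could drive the long wavelength modes that receive no noise. Also $b$ is small, so a slight departure from a Gaussian law could change it completely. We prove the following three results.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N\ge2$, $\beta>0$, $I\ge0$ and $y>0$,*

$$\mathsf P(|u_n-\phi_n|>y)\le \frac{C\langle I\rangle}{\beta y}.$$

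Suppose that $\langle I\rangle/\beta$ stays bounded. The variance of $\phi_n-\phi_0$ is at most $4V$, and its average over $n$ is $2V$. Hence the variables $x_n-x_0-n$ are tight in $(n,N)$ if and only if $V(I)$ stays bounded. When the variance of $\phi_n-\phi_0$ diverges, they are asymptotically Gaussian on that scale.

**Theorem 2.** *Let $\beta>1$ and $M\ge1$. Let $W=B+\widetilde W$, where $\widetilde W$ is either $SB$ or $S\widetilde B$ with $\widetilde B$ an independent copy of $B$. Suppose that*

$$\langle S^2\rangle\le M\delta,\qquad\langle|t|S^2\rangle\le M\delta^2, \tag{3}$$

*with $\delta$ small in terms of $\beta$ and $M$. Let $x'$ be the stationary solution driven by $B$, and let $\psi$ be the linear response to $\widetilde W$. Then $w=u-u'-\psi$ satisfies, with $C=C(\beta,M)$,*

$$\mathsf P(|w_n|>y)\le C\,\delta\log^{3/2}(1/\delta)/y .$$

**Theorem 3.** *Let $\beta\ge2$ and $M\ge1$. Suppose that $0\le I\le M$, that $I=0$ for $|t|<t_0$, and that $I=1$ for $|t|\ge Mt_0$. There are $c,C>0$, depending only on $\beta$ and $M$, such that for $1/N\le t_0\le c$,*

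$$\Big|\,b(I)\,e^{2\pi^2V(I)}-e^{2\gamma/\beta}\,\Gamma(1+2/\beta)\Big|\le Ct_0^{\,c}, \tag{4}$$

*where $\gamma$ is Euler's constant. If in addition $I$ is a fixed Riemann integrable function, then $(u_n)$ converges in law as $N\to\infty$ to a stationary mixing sequence. The form factor of the limiting spectrum has an atom at $t=1$ of mass $P=\lim_N|b(I)|^2$. For $I=I_{t_0}$,*

$$P=\Gamma(1+2/\beta)^2\,(e^{\gamma}t_0)^{4/\beta}\,\big(1+O(t_0^{\,c})\big). \tag{5}$$

Thus the nonlinearity multiplies the harmonic value of the mass by a constant, which does not depend on the shape of the cutoff. For $\beta=2$ this constant is $e^{2\gamma}\approx3.17$.

The heuristic Eqs. (10) and (27) of MW give the mass $(e^\gamma t_0)^{4/\beta}e^{-4C_\beta/\beta}$, with $C_1=-\log\sqrt2$, $C_2=0$ and $C_4=\log(4/\pi)$. All three constants equal $-\frac\beta2\log\Gamma(1+2/\beta)$. So (5) proves their prediction for this model in the unitary and symplectic cases, without assuming Gaussian spacings.

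Related earlier work is of two kinds. Out of equilibrium, crystalline order caused by weak long wavelength noise has been seen in simulations [6] and derived for the harmonic chain [7]. Log-gases with active noise have been studied in a weak noise approximation [8]. In equilibrium, Pei [9] obtained uniform displacement bounds for Riesz gases of longer range than the log-gas. The factor $\Gamma(1+2/\beta)^2$ occurs in the replica calculation of the decaying oscillations of the log-gas [10], on which there are now rigorous results [11]. These equilibrium arguments start from an explicit stationary law. None is available for (1) with general $I$, and we know of no earlier nonlinear result on its stationary state.

Our comparison of solutions driven by related noises follows [12,13]. We will first derive an exact sum rule, which controls the nonlinear force in $L^1$, and deduce Theorem 1 from a singular integral estimate. We will then prove Theorem 2 and apply it to diffusive systems. Finally we will treat the chaotic case by restoring the missing noise one octave at a time, until the C$\beta$E is reached.

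*The stationary state.* For $r\ge1$ define

$$\partial_rf_n=\frac{f_{n+r}-f_n}{r},\qquad \partial_r^*f_n=\frac{f_{n-r}-f_n}{r},\qquad \rho_r=1+\partial_ru,\qquad q_r=\frac{(\rho_r-1)^2}{\rho_r}.$$

Here $\rho_r$ is the mean of $r$ consecutive gaps. Summing a Fourier series gives $\Lambda=\sum_r\partial_r^*\partial_r$. The drift in (1) is exactly

$$\sum_r\partial_r^*(\rho_r^{-1}-1)=-\Lambda u+\sum_r\partial_r^*q_r . \tag{6}$$

It also equals $-\nabla H$, where

$$H=-\sum_{0\le m<n<N}\log\sin\frac{\pi(x_n-x_m)}{N}.$$

This function is non-negative and strongly convex on the bounded simplex $\{s_n>0\}$, and is infinite on its boundary.

Since collisions are possible, we construct solutions as in [14]. Cépa's theorem for maximal monotone drifts [15] gives a unique continuous solution in the closed simplex of $du=-dk+\sqrt{2/\beta}\,dW$. Here $k$ has locally bounded variation, and $(u-a)\cdot(dk-\nabla H(a)d\tau)\ge0$ for every interior point $a$. By maximality, the absolutely continuous part of $dk$ is $\nabla H(u)d\tau$. The direction $\nu$ of its singular part is a combination of those $\nabla s_n$ for which $s_n=0$.

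This singular part vanishes. Indeed $u\cdot\nabla H=\sum_{n,r}q_r(n)$, so $1/s_n$ is locally integrable in time. Hence $s_n$ has no local time at zero, and Tanaka's formula gives $\mathbf 1_{s_n=0}\,ds_n=0$. Thus $\nu\cdot\nabla s_n=0$ whenever $s_n=0$, which forces $\nu=0$.

By strong convexity, solutions with the same noise approach each other exponentially. Starting at $\tau\to-\infty$ therefore gives a unique stationary solution. It is a function of the noise that commutes with shifts of $n$ and $\tau$. All fields below are jointly stationary, and $\|\cdot\|_p$ is the $L^p$ norm of the value at one site and time. In particular $\mathsf E f\,\partial_r^*g=\mathsf E\,g\,\partial_rf$.

Let $x$ and $x'$ be stationary solutions whose noises differ by a noise of spectrum $J$. Itô's formula for the bounded quantity $\sum_n(x_n-x_n')^2$ gives the first of the sum rules

$$\sum_r\mathsf E\,\frac{(\rho_r-\rho_r')^2}{\rho_r\rho_r'}=\frac{\langle J\rangle}\beta,\qquad\qquad \sum_r\mathsf E\,q_r=\frac{\langle I\rangle}{\beta}=:T. \tag{7}$$

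The second is the special case in which $x'_n=n$ is the noiseless solution.

*Comparison with the linear theory.* For a family $f=(f_r)$ of stationary $N$-periodic fields, put $\mathcal N_p(f)=\sum_r\|f_r\|_p$. If $\mathcal N_1(f)<\infty$, put

$$\mathcal Kf(\tau)=\int_0^\infty e^{-\sigma\Lambda}\sum_r\partial_r^*f_r(\tau-\sigma)\,d\sigma .$$

This is the unique stationary solution with zero spatial sum of $\dot z=-\Lambda z+\sum_r\partial_r^*f_r$.

**Lemma 1.** *With constants independent of $N$ and $f$,*

$$\mathsf P(|\mathcal Kf|>y)\le C\mathcal N_1(f)/y,\qquad \|\mathcal Kf\|_p\le C_p\,\mathcal N_p(f)\quad(1<p\le2).$$

*Proof.* We have $\sum_r\partial_r^*f_r=\partial_1^*F$, where $F(n)=\sum_r r^{-1}\sum_{0\le j<r}f_r(n-j)$ satisfies $\|F\|_p\le\mathcal N_p(f)$. So $\mathcal Kf$ is the convolution of $F$, on $\mathbb Z\times\mathbb R$, with

$$k(n,\sigma)=\mathbf 1_{\sigma>0}\int_0^1(e^{-2\pi it}-1)\,e^{-2\pi^2\sigma t(1-t)+2\pi int}\,dt .$$

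This kernel does not depend on $N$.

Put $\ell=1+|n|+\sigma$. If the factor $e^{-2\pi it}-1$ is replaced by a smooth function vanishing to order $j$ at both endpoints, the integral is $O(\ell^{-j-1})$. For $|n|\le1+\sigma$ this follows by taking absolute values, and otherwise by $j+1$ integrations by parts. Hence, for $\sigma>0$,

$$|k|\le C\ell^{-2},\qquad |k(n+1,\sigma)-k(n,\sigma)|+|dk/d\sigma|\le C\ell^{-3}.$$

Also $k(n,0+)=0$ unless $n\in\{0,1\}$. So $k$ has no jump away from these two sites, and $|k|\le C(1+\sigma)\ell^{-3}$.

The integrable kernels $e^{-\varepsilon\sigma}k$, with $0<\varepsilon\le1$, therefore obey the same bounds and satisfy Hörmander's condition uniformly. Their Fourier transforms are bounded by $\sup_t|e^{2\pi it}-1|/\lambda(t)\le1$. By the Calderón–Zygmund theorem [16, Ch. I, §5], they are uniformly of weak type $(1,1)$ and bounded on $L^p(\mathbb Z\times\mathbb R)$.

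Apply these bounds to $F$ restricted to a large box, take expectations and divide by the volume. The edge effects disappear because the kernel is integrable; this is Calderón's transference argument [17]. Finally let $\varepsilon\to0$ at fixed $N$, using the spectral gap of $\Lambda$. ∎

By (6), $u-\phi=\mathcal Kq$, and by (7), $\mathcal N_1(q)=T$. **This proves Theorem 1.**

*Comparison with the circular ensemble.* From now on a prime refers to the C$\beta$E solution. The positive constants $C,c$ depend only on $\beta$ and $M$, and may change from line to line. We put $\omega_r=r^{-1}\sqrt{\log 2r}$ and $L=\log(1/\delta)$.

**Lemma 2.**

*(a) $\mathsf E\rho_r^2\le C(1+T)$.*

*(b) If $\kappa:=\max_j\langle I\,(1-\cos2\pi jt)\rangle<\beta$, then $\mathsf E\rho_r^{-2}\le\dfrac{\pi^2\beta}{3(\beta-\kappa)}$.*

*(c) $\|\rho_r'-1\|_p\le C_p\,\omega_r$ for $1\le p<\infty$, and $\|1/\rho_r'\|_p\le C_p$ for $1\le p<\beta+1$.*

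*Proof.* By Jensen's inequality it is enough to treat $r=1$, except in the first bound of (c).

(a) We have $q_r\ge(\rho_r-2)_+\ge r^{-1}\sum_{0\le j<r}(s_j-2r)_+$. Hence $T\ge\sum_r\mathsf E(s-2r)_+\ge\frac14\mathsf E(s-2)_+^2$.

(b) The Laplacian of $H$ is

$$\Delta H=\frac{\pi^2}{N^2}\sum_{m\ne n}\csc^2\frac{\pi(x_n-x_m)}N\ \ge\ \sum_ns_n^{-2},$$

with indices running over one period. The three-term cotangent identity gives $|\nabla H|^2=\Delta H-\pi^2(N^2-1)/3N$. The Itô correction for $H$ is at most $(\kappa/\beta)\Delta H$. So $H\ge0$ has drift at most $\pi^2N/3-(1-\kappa/\beta)\Delta H$.

Start from $u=0$ and localise by the level sets of $H$. We obtain

$$(1-\kappa/\beta)\,\mathsf E\int_0^\tau\Delta H\le H(0)+\pi^2N\tau/3 .$$

Divide by $\tau$, let $\tau\to\infty$ and use Fatou's lemma.

(c) The law of $u'$ has density proportional to $e^{-\beta H}$ [4,14], which is log-concave. By Borell's lemma [18], each $L^p$ norm of a linear functional $X$ is at most $C_pm$ whenever $\mathsf P(|X|\le m)\ge2/3$. The variance of $\phi'_r-\phi'_0$ is $\langle4\sin^2(\pi rt)/\beta\lambda\rangle\le C\log2r$. So Theorem 1 gives the first bound.

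The function $\sin(\pi s/N)/s$ is log-concave on $(0,N)$, and marginals of log-concave functions are log-concave [18]. Hence a gap has density $s^\beta g(s)$ with $g$ log-concave. Its mean is one and its second moment is bounded, so $g(s_*)\ge c$ for some $s_*\in[\frac12,C]$. If $s\le\frac14$ and $g(s)\ge c$, then $g\ge\sqrt{c\,g(s)}$ on $[s,s+\frac18]$. Normalisation now forces $g\le C$ on $(0,\frac14]$, which gives the second bound. ∎

We now prove Theorem 2. Under (3) we have $\kappa\le(1+\sqrt{2M\delta})^2$, so Lemma 2 applies when $\delta$ is small. Put $h=u-u'=\psi+w$ and

$$A_r=\frac1{\rho_r\rho_r'},\qquad d_r=\sqrt{A_r}\,\partial_rh,\qquad U_r=\sqrt{A_r}\,(\rho_r'-1)(\rho_r+1).$$

Since $\rho\rho'-1=(\rho-\rho')+(\rho'-1)(\rho+1)$, we have

$$1-A_r=\sqrt{A_r}\,(d_r+U_r),\qquad q_r-q_r'=(1-A_r)\,\partial_rh=d_r^2+U_rd_r. \tag{8}$$

The variables $\rho_r^{\pm1/2}$ are bounded in $L^4$. Because $\beta>1$, the variables $\rho_r'^{-1/2}$ have a bounded moment of order greater than four. By Hölder's inequality we can therefore fix $p=p(\beta)>2$ such that

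$$\|\sqrt{A_r}\|_p+\|d_r\|_p+\|1/\rho_r'\|_p\le C,\qquad \|U_r\|_p+\|\rho_r'-1/\rho_r'\|_p\le C\omega_r. \tag{9}$$

The mode variances of $\psi$ are $S^2/\beta\lambda$. Together with (3) and (7), this gives

$$\|\partial_r\psi\|_2\le\|\partial_1\psi\|_2\le C\delta,\qquad \sum_r\|\partial_r\psi\|_2^2=\sum_r\|d_r\|_2^2\le C\delta. \tag{10}$$

Now $w=\mathcal K(q-q')$. The stationarity relation $\mathsf Ew\dot w=0$ reads

$$\sum_r\mathsf EA_r(\partial_rw)^2=\sum_r\mathsf E(1-A_r)\,\partial_r\psi\,\partial_rw .$$

By (8) and the Cauchy–Schwarz inequality,

$$\sum_r\mathsf EA_r(\partial_rw)^2\le\sum_r\mathsf E(d_r+U_r)^2(\partial_r\psi)^2\le C\delta^2. \tag{11}$$

The last bound uses (9), (10) and the equivalence of Gaussian moments. The terms with $U_r^2$ contribute at most $C\delta^2\sum_r\omega_r^2$. For the terms with $d_r^2$ we use $(\partial_r\psi)^2\le\delta+(\partial_r\psi)^4/\delta$, which gives

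$$\delta\sum_r\|d_r\|_2^2+C\delta^{-1}\sum_r\|\partial_r\psi\|_2^4\le C\delta^2 .$$

Next, $d_r-\partial_r\psi=\sqrt{A_r}\,\partial_rw+(\sqrt{A_r}-1)\partial_r\psi$, and $|\sqrt{A_r}-1|\le|d_r+U_r|$ by (8). So (11) gives $\sum_r\|d_r-\partial_r\psi\|_2^2\le C\delta^2$. It follows that

$$\|d_r\|_2\le C\delta,\qquad \mathcal N_1\big(d^2-(\partial\psi)^2\big)\le C\delta^{3/2},\qquad\sum_r\omega_r\|d_r\|_2\le C\delta L^{3/2}. \tag{12}$$

For the third bound, use the first when $r\le1/\delta$, and Cauchy–Schwarz with (10) when $r>1/\delta$. By (8) we obtain $\mathcal N_1(q-q')\le C\delta L^{3/2}$. **Lemma 1 now proves Theorem 2.**

We will also need a better bound on large values of $w$. Write

$$w=\mathcal K\big(Ud+(\partial\psi)^2\big)+\mathcal K\big(d^2-(\partial\psi)^2\big).$$

By Lemma 1, the first term has norm at most $C\delta L^{3/2}$ in $L^{p_1}$, where $1/p_1=1/2+1/p<1$. The second term has tail probability at most $C\delta^{3/2}/y$. Therefore

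$$\mathsf E\min(1,w^2)\le C\delta^{1+c}. \tag{13}$$

*Diffusive systems.* For a quasi-one dimensional conductor of conductance $g$, MW take $I=1+S^2$ with $S^2=\sum_{\nu\ge1}e^{-2\pi g\nu^2|t|}$. This satisfies (3) with $\delta=1/g$. Let $\beta>1$ and let $g$ be large, and apply Theorem 2 with independent noises.

It shows that $x_n-x_0$ is the sum of a C$\beta$E spacing, the independent Gaussian $\psi_n-\psi_0$, and an error. The error is $O(g^{-1}\log^{3/2}g)$ in probability, uniformly in $n$ and $N$. As $N\to\infty$, the variance of the Gaussian tends to

$$\frac4{\beta\pi^2}\int_0^{1/2}\frac{S^2\sin^2\pi nt}{t(1-t)}\,dt=\frac1{\beta\pi^2}\sum_{\nu\ge1}\log\Big(1+\frac{n^2}{g^2\nu^4}\Big)+O(1/g).$$

This is the non-universal term in Eq. (26) of MW.

*Classically chaotic systems.* Here $b$ is expected to be of order $t_0^{2/\beta}$, so Theorem 2 is accurate enough when $\beta>2$. The unitary case requires the next order, which we obtain first. A superscript $S$ will refer to the solution driven by $(1+S)B$.

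**Lemma 3.** *Let $\beta>1$. Let $S,Q$ be real even functions, bounded by $M$ and vanishing for $|t|\ge\delta$, with $\delta$ small. Put*

$$\chi=2\mathcal K(\partial\psi^S\,\partial\psi^Q),\qquad z=w^{S+Q}-w^S-w^Q-\chi .$$

*Then $\|\chi\|_2^2\le C\langle S^2\rangle\langle Q^2\rangle$ and $\mathsf E\min(1,|z|)\le C\delta^{1+c}$.*

*Proof.* The first bound follows from Lemma 1, Gaussian moments and Cauchy–Schwarz in $r$. The field $\chi$ contains only modes with $|t|\le2\delta$, so

$$\sum_r\|\partial_r\chi\|_2^2=\mathsf E\chi\Lambda\chi\le C\delta^3. \tag{14}$$

Since $\chi$ is quadratic in Gaussian variables, the bound (14) holds for every finite $L^p$ norm.

We next linearise the three equations about a common coefficient. Let $G_r$ be the event that $|d_r|\le\sqrt\delta$ for each of $S$, $Q$ and $S+Q$. By (12), $\mathsf P(G_r^c)\le C\delta$. On $G_r$ we have $\rho_r/\rho_r'=1+O(\sqrt\delta)$ for all three solutions. Put

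$$Z_r=\mathbf 1_{G_r}(1-\rho_r'^{-2}),\qquad a=\tfrac12-\tfrac1p .$$

Since $U_rd_r=(1-1/\rho_r')(1+1/\rho_r)\,\partial_rh$, each solution satisfies

$$\|U_rd_r-Z_r\partial_rh\|_1\le C\|(\sqrt\delta+\mathbf 1_{G_r^c})U_r\|_2\,\|d_r\|_2\le C\delta^a\omega_r\|d_r\|_2 .$$

Also $\|Z_r\|_{p/2}\le C\omega_r$ by (9), so $\mathcal N_1(Z\partial\chi)\le C\delta^{3/2}$ by (14). By linearity of $\psi$, we have $h^{S+Q}-h^S-h^Q=z+\chi$. Combining these facts with (8) and (12) gives

$$z=\mathcal K(Z\,\partial z+f),\qquad\mathcal N_1(f)\le C\delta^{1+a}L^{3/2}. \tag{15}$$

It remains to bound $\mathcal N_1(Z\partial z)$. Put $Y_r=\mathbf 1_{G_r}|\partial_rz|/\rho_r'$, so that $|Z_r\partial_rz|=|\rho_r'-1/\rho_r'|\,Y_r$. On $G_r$ we have $\rho_r'^{-2}\le2A_r$ for each solution. Hence (9), (11) and (14) give $\sum_r\mathsf EY_r^2\le C\delta^2$.

To improve on this we use a truncated test function, as Boccardo and Murat did for elliptic equations [19]. Let $\hat z$ be $z$ truncated at $\pm y$, where $y=\delta^{1-a/2}$. Stationarity gives $\mathsf E\hat z\dot z=0$, so

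$$\sum_r\mathsf E(1-Z_r)\,\partial_rz\,\partial_r\hat z=\sum_r\mathsf Ef_r\,\partial_r\hat z\le2y\,\mathcal N_1(f).$$

The integrands on the left are non-negative. With $\Omega_r=\{|z_0|,|z_r|\le y\}$, it follows that

$$\sum_r\mathsf EY_r^2\mathbf 1_{\Omega_r}\le C\delta^{2+a/2}L^{3/2}.$$

Theorem 2 and the bound on $\chi$ give $\mathsf P(\Omega_r^c)\le C\delta^{a/2}L^{3/2}$. Applying Cauchy–Schwarz and (9) separately on $\Omega_r$ and on its complement, we find

$$\mathcal N_1(Z\partial z)\le C\delta^{1+a/4}L^{3/4}+C\delta\,(\delta^{a/2}L^{3/2})^a\le C\delta^{1+c}.$$

Lemma 1, applied to (15), completes the proof. ∎

We now compare a given noise with a sharp cutoff. From (2) and $\frac1{t(1-t)}=\frac1t+\frac1{1-t}$,

$$2\pi^2V(1)=\frac2\beta\sum_{j=1}^{N-1}\frac1j,\qquad 2\pi^2V(I_\delta)=\frac2\beta\log\frac1\delta+O(1)\quad\Big(\frac1N\le\delta\le\frac14\Big). \tag{16}$$

**Lemma 4.** *Let $\beta\ge2$ and $0\le I\le M$. Suppose that $I=1$ for $|t|\ge\delta$, where $\delta\ge1/N$ is small. Then*

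$$\big|\,b(I)-e^{-2\pi^2[V(I)-V(I_\delta)]}\,b(I_\delta)\big|\le C\delta^{2/\beta+c}. \tag{17}$$

*Proof.* All fields are evaluated at one site and time, and we write $\mathrm e(x)=e^{2\pi ix}$. Put $S_1=\sqrt I-1$ and $S_0=I_\delta-1$. Put $v^S=u^S-\phi^S$, so that $v^S=u'-\phi'+w^S$.

The Gaussian $\phi^{S_1}-\phi^{S_0}$ depends only on the modes $|t|<\delta$ of $B$. It is therefore independent of $u^{S_0}$, and its variance is $V(I)-V(I_\delta)$. So the difference in (17) equals

$$\mathsf E\,\mathrm e(\phi^{S_1})X,\qquad X=\mathrm e(v^{S_1})-\mathrm e(v^{S_0}).$$

Integrating the tail bound of Theorem 2 gives $\mathsf E|X|\le C\delta L^{5/2}$. This proves (17) for $\beta>2$.

For $\beta=2$ we gain a further power of $\delta$ by averaging over the neighbouring band of modes. Put $\eta=\delta^{1-\theta}$ and $Q=-\mathbf 1_{\delta\le|t|<\eta}$. Apply Lemma 3 to the pairs $(S_j,Q)$, with $\eta$ in place of $\delta$. This gives

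$$v^{S_j+Q}-\chi_j=v^{S_j}+w^Q+z_j,\qquad\|\chi_j\|_2\le C\sqrt{\delta\eta}.$$

Define

$$\widetilde X=\mathrm e(v^{S_1+Q}-\chi_1)-\mathrm e(v^{S_0+Q}-\chi_0),\qquad X^Q=\mathrm e(v^{S_1+Q})-\mathrm e(v^{S_0+Q}).$$

Then

$$|\widetilde X-X|\le C\min(1,|w^Q|)\,|X|+C\sum_j\min(1,|z_j|).$$

By Cauchy–Schwarz, (13) and Lemma 3, $\mathsf E|\widetilde X-X|\le C\eta^{1+c_1}$, with $c_1>0$ independent of $\theta$. Fix $\theta\in(0,1)$ such that $(1-\theta)(1+c_1)>1$. We may then replace $X$ by $\widetilde X$. We also obtain

$$\mathsf E|X^Q|\le \mathsf E|\widetilde X|+C\sqrt{\delta\eta}\le C\sqrt{\delta\eta}.$$

Condition on the modes of $B$ outside the band. This fixes both $v^{S_j+Q}$, because their noises vanish on the band. The unfixed part $\zeta$ of $\phi^{S_1}$ is a centred Gaussian of variance $\sigma^2=V(I_\delta)-V(I_\eta)$. By (16), $\sigma^2\le CL$ and $e^{-2\pi^2\sigma^2}\le C\delta/\eta$.

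Each $\chi_j$ is now linear in the unfixed noise. The conditional expectation $\mathsf E_*$ therefore satisfies

$$\mathsf E_*\mathrm e(\zeta)=e^{-2\pi^2\sigma^2},\qquad \mathsf E_*[\chi_j\,\mathrm e(\zeta)]=2\pi i\,\mathsf E_*[\chi_j\zeta]\,e^{-2\pi^2\sigma^2}.$$

Expanding $\mathrm e(-\chi_j)=1-2\pi i\chi_j+O(\chi_j^2)$, we conclude that

$$|\mathsf E\,\mathrm e(\phi^{S_1})\widetilde X|\le C\frac\delta\eta\Big(\mathsf E|X^Q|+\sigma\sqrt{\delta\eta}\Big)+C\delta\eta\le C\delta^{1+\theta/2}\sqrt L+C\delta^{2-\theta}.$$

This proves (17) for $\beta=2$. ∎

Put $\mathcal A(I)=b(I)e^{2\pi^2V(I)}$. By (16) and (17), $|\mathcal A(I)-\mathcal A(I_\delta)|\le C\delta^c$ whenever Lemma 4 applies and $V(I)-V(I_\delta)\le C$.

Use this first for the spectrum of Theorem 3, with $\delta=\delta_0=Mt_0$. Then use it to compare $I_{\delta_{j+1}}$ with $I_{\delta_j}$, where $\delta_{j+1}=\max(\delta_j/2,1/N)$. The chain ends at $I_{1/N}$, which equals one on every nonzero mode. The errors form a geometric series, so

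$$|\mathcal A(I)-\mathcal A(1)|\le Ct_0^{\,c}. \tag{18}$$

We compute $\mathcal A(1)$ exactly. Let $z_n=e^{2\pi ix_n'/N}$, multiplied by a common independent uniform phase. These are the points of the C$\beta$E. Our normalisation of $u'$ gives

$$e^{2\pi iu_n'}=(-1)^{N-1}z_n^N\prod_m\bar z_m .$$

The Morris integral [20, Ch. 4] states that, for $\mu+\mu'>-1$,

$$\mathsf E\prod_n(1-z_n)^{\mu}(1-\bar z_n)^{\mu'}=\prod_{j=0}^{N-1}\frac{\Gamma(1+\mu+\mu'+j\beta/2)\,\Gamma(1+j\beta/2)}{\Gamma(1+\mu+j\beta/2)\,\Gamma(1+\mu'+j\beta/2)} .$$

With $\mu=\varepsilon-1$ and $\mu'=1$ it becomes

$$(-1)^N\,\mathsf E\prod_n\bar z_n(1-z_n)^\varepsilon=\prod_{j=0}^{N-1}\frac{\varepsilon+j\beta/2}{1+j\beta/2}.$$

Differentiate at $\varepsilon=0+$. By rotation invariance, only the term $-z_n^N/N$ of $\log(1-z_n)$ contributes. Hence $b(1)=\prod_{j=1}^{N-1}(1+\frac2{\beta j})^{-1}$. By (16) and the Weierstrass product,

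$$\mathcal A(1)=\prod_{j=1}^{N-1}\frac{e^{2/(\beta j)}}{1+2/(\beta j)}=e^{2\gamma/\beta}\,\Gamma(1+2/\beta)+O(1/N).$$

Together with (18), **this proves (4).**

*The infinite spectrum.* Now fix a Riemann integrable $I$ as in Theorem 3. By Theorem 1, $u_0$ is tight in $N$. Since $|1-1/\rho_r|=\sqrt{q_r/\rho_r}$, the sum rule (7) and Lemma 2 give

$$\sum_{r>R}r^{-1}\,\mathsf E|1-1/\rho_r|\le CR^{-1/2}. \tag{19}$$

Apply Itô's formula to a primitive of $g(u)=y\tanh(u/y)$. It gives

$$\sum_r\mathsf E(1-1/\rho_r)\,\partial_rg(u)=T\,\mathsf Eg'(u).$$

Each integrand on the left is at most $q_r$, and also at most $2y|1-1/\rho_r|/r$. Subtracting from (7) and taking $y=R^{1/4}$, we find

$$\sum_{r>R}\mathsf Eq_r\le T\,\mathsf E\tanh^2(R^{-1/4}u_0)+CR^{-1/4}. \tag{20}$$

By tightness, this tends to zero as $R\to\infty$, uniformly in $N$.

By (19) and the $L^2$ bound on $1/\rho_r$, the drift is uniformly integrable. Hence the processes $(u,W)$ are tight for locally uniform convergence of each coordinate. Every limit is stationary in $(n,\tau)$ and solves (1), with the drift given by the left side of (6). It also inherits our moment bounds. The limiting noise has covariance $\int I(t)\cos(2\pi nt)\,dt$ per unit time. This tends to zero with $n$, so the noise is mixing under the shift of $n$.

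Take two limits $u$ and $\tilde u$, possibly with the same law, and couple them conditionally independently given $W$. The pair is stationary, and $h=u-\tilde u$ has an integrable time derivative. An integrable derivative of a stationary process has mean zero. Applying this to a primitive of $\arctan$ gives

$$\sum_r\mathsf E\,\frac{\partial_rh\;\partial_r\arctan h}{\rho_r\tilde\rho_r}=0 .$$

The integrands are non-negative, so the gaps of the two limits coincide. The limiting gaps are therefore a function of $W$ that commutes with shifts and does not depend on the subsequence. In particular they are mixing.

We must still exclude a random common displacement. Let a bar denote the average over $0\le n<m$. At finite $N$,

$$\bar u=\bar\phi+\mathcal K(\bar q-\mathsf Eq).$$

Let $N\to\infty$ and then $m\to\infty$. The variance of $\bar\phi$ tends to zero because $I/\lambda$ is bounded. Also $\mathcal N_1(\bar q-\mathsf Eq)\to0$, by (20), the bound $\|q_r\|_2\le C$ and the ergodic theorem for the limiting gaps. By Lemma 1, $\bar u\to0$ in probability in every limit. Thus $u_0=\lim_m(u_0-\bar u)$ is a function of the gaps. The limiting sequence $(u_n)$ is therefore unique in law and mixing.

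Finally, shift all levels by an independent variable $\xi$, uniform on $[0,1)$. This gives a stationary point process of unit density. Its local counts are square integrable, because

$$\sum_{r\ge2}\mathsf P(x_r-x_0\le1)\le2\sum_r\mathsf Eq_r<\infty .$$

Its form factor is the Fourier transform of its covariance measure, and has mass

$$P=\lim_{\ell\to\infty}\mathsf E\,\Big|\frac1\ell\sum_{x_n+\xi\in[0,\ell]}e^{2\pi ix_n}\Big|^2$$

at $t=1$. By the ergodic theorem, the average inside converges almost surely to $\mathsf Ee^{2\pi iu_0}=\lim_Nb(I)$. Its square is uniformly integrable, since it is dominated by the square of an average of local counts. Hence $P=\lim_N|b(I)|^2$.

For the sharp cutoff, $4\pi^2V(I_{t_0})\to\frac4\beta\log\frac{1-t_0}{t_0}$, and (4) gives (5). **This completes the proof of Theorem 3.**

*Conclusions.* For noise of bounded variance, the fluctuations of the nonlinear model saturate, in the sense of tightness, exactly when those of the linear theory do. For $\beta\ge2$ and a small cutoff, the delta function at the Heisenberg time exists. Mode coupling changes its mass asymptotically by the factor $e^{4\gamma/\beta}\Gamma(1+2/\beta)^2$.

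We have not proved (5) for $\beta<2$. In the orthogonal case our argument would need an error in (17) smaller than $\delta^2$ by a power of $\delta$, which Lemma 3 does not provide. The results concern the Langevin model, and do not establish that it describes any particular quantum system.
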